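# Pre-training Removes the Condition Number: Polylogarithmic-Depth Transformers for In-Context Sparse Recovery under Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve sparse recovery in context by running a learned iterative algorithm. The known guarantees of fast convergence assume uncorrelated or well-conditioned features, a regime in which hand-designed algorithms also converge quickly. We show that pre-training makes this assumption unnecessary. For Gaussian measurements with **any** covariance in dimension $d$, and $S$-sparse signals with random support and arbitrary coefficients, we construct a polynomial-size Transformer that reaches prediction error $\varepsilon$ with $\mathrm{polylog}(d/\varepsilon)$ layers. In the noiseless case it uses $S^2\,\mathrm{polylog}(d/\varepsilon)$ demonstrations. Neither bound depends on the covariance, and the depth bound does not depend on $S$. The weights are computed in polynomial time from the task distribution. They encode a new learning-to-optimize algorithm, which refines all coordinates of the support in parallel, even when they cannot be distinguished from other coordinates.

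## 1 Introduction

In-context learning (ICL) is the ability of a trained Transformer to solve a new task from the demonstrations in its prompt. A common explanation is that the forward pass runs gradient descent (von Oswald et al., 2023; Bai et al., 2023). Liu, Zhou, Shen and Yang (2025) proposed a stronger one: pre-training produces a learning-to-optimize (L2O) algorithm fitted to the task distribution, and this is why few layers suffice. They constructed a Transformer that recovers an $S$-sparse vector with random support from $O(S^2\log d)$ measurements, with error decreasing geometrically in depth.

Their theorem assumes a diagonal covariance, which leaves little to be learned beyond scales and thresholds. The demanding test of the L2O explanation is a correlated distribution. There, sparse combinations of features can nearly cancel, and the restricted eigenvalue conditions behind LASSO fail. This leads to the following question.

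> *Can pre-training turn sparse recovery with arbitrarily correlated features into a task that a Transformer solves in few layers?*

We answer it affirmatively. Our contributions are as follows.

- **Polylogarithmic depth for every covariance.** A Transformer with $O(\log^8(d/\varepsilon\delta))$ layers reaches prediction error $\varepsilon$ with probability $1-\delta$ (Theorem 3). At noise level $\sigma$ it uses $\tilde O((1+\sigma^2/\varepsilon^2)S^2/\delta)$ demonstrations. The covariance may be singular or arbitrarily ill-conditioned.
- **A parallel L2O algorithm.** We introduce learned inhibitory pursuit (LIP), which alternates ridge regression with tests against a learned dictionary (Theorem 2). Its filters inhibit one another so that the $S$ unknown coordinates can be processed simultaneously.
- **Explicit pre-training.** The parameters are computed in polynomial time from the covariance and the inclusion probabilities of the support. All long sequential computations take place before the prompt is seen.

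## 2 Related Works

**ICL mechanisms.** Bai et al. (2023) implement proximal gradient descent for LASSO in a Transformer. Ahn et al. (2023) show that linear Transformers learn a preconditioner for least squares. Liu et al. (2025) implement LISTA-VM, a learned thresholding iteration that accepts a new measurement matrix in each prompt. We use their architecture, with larger width and more heads. Executing programs in a Transformer is an established technique (Giannou et al., 2023). Our contribution is the shallow program.

**L2O for sparse recovery.** LISTA (Gregor and LeCun, 2010) converges linearly under coherence assumptions (Chen et al., 2018). Xin et al. (2016) show that learned weights can compensate for certain structured correlations. LIP borrows its outer loop from stagewise orthogonal matching pursuit (Donoho et al., 2012). Its exclusion of coherent atoms follows Fannjiang and Liao (2012).

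**Correlated designs.** With unlimited computation, $O(\sigma^2S\log d/\varepsilon^2)$ observations give in-sample error $\varepsilon$ on any design (Raskutti et al., 2011). For worst-case supports, there is evidence that efficient sparse estimators cannot match this (Zhang et al., 2014). Kelner et al. (2023) adapt the dictionary to a known covariance and handle covariances with few outlying eigenvalues.

The closest result is by Chandrasekaran, Meka and Stavropoulos (2025). For every Gaussian covariance and a uniformly random support, their polynomial-time algorithm reaches error $\varepsilon$, in our normalization, from $O(S^4(\log\log\kappa)^2\log d/(\varepsilon^4\delta))$ samples. Here $\kappa$ is a sparse condition number. Their algorithm has the advantage of not needing the covariance. It does not give geometric convergence or a bound on parallel depth, which is our main concern. Our Lemma 1 plays the role of their preconditioner.

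## 3 Preliminaries

**Notations.** Fix a positive semidefinite $\Sigma\in\mathbb R^{d\times d}$, $d\ge2$. Let $\mathcal H=\mathbb R^d/\ker\Sigma$, with $\langle v,w\rangle=v^\top\Sigma w$. Thus $\|\hat\beta-\beta\|$ is the root-mean-square prediction error. Orthogonality, traces and determinants refer to $\mathcal H$. We write $a_1,\dots,a_d$ for the coordinate vectors, $v\otimes v$ for the operator $w\mapsto\langle v,w\rangle v$, and $|\cdot|$ for the ordinary Euclidean norm. The letter $C$ denotes universal constants.

### 3.1 Transformer Architecture

As in Liu et al. (2025), a layer applies masked ReLU attention followed by an MLP:

$$\mathbf h_i\leftarrow\mathbf h_i+\frac1i\sum_m\sum_{j\le i}\mathrm{ReLU}\big((\mathbf K_m\mathbf h_j)^\top\mathbf Q_m\mathbf h_i\big)\mathbf V_m\mathbf h_j,\qquad \mathbf h_i\leftarrow\mathbf h_i+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf h_i+\mathbf b).$$

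Demonstration $n$ contributes the tokens $(x_n,0,1)$ and $(x_n,y_n,0)$. The last token is $(x_{N+1},0,1)$. We call the third entry the flag. Tokens are padded with zeros.

### 3.2 In-context Sparse Recovery

The prompt contains $X\in\mathbb R^{N\times d}$, with independent rows $x_n\sim\mathcal N(0,\Sigma)$, and $y=X\beta+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. The query $x_{N+1}$ is a fresh row. The signal satisfies $\|\beta\|\le1$ and is supported on a random set $T$ that is independent of $(X,\xi)$. Its coefficients may depend arbitrarily on $T$.

**Assumption 1.** We have $|T|\le S\le d$. There are $p_i\ge0$ with $\sum_ip_i\le S$ such that $\Pr(I\subseteq T)\le\prod_{i\in I}p_i$ for every $I\subseteq[d]$.

This includes uniformly random supports, supports uniform within a fixed subset, and one independent draw from each of $S$ disjoint groups.

## 4 Transformer as a Learned Pursuit Algorithm

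### 4.1 Learned Inhibitory Pursuit

Fix $\varepsilon,\delta\in(0,1/2)$ and a large universal constant $C_0$. Put

$$\ell=\Big\lceil C_0\ln\frac d{\varepsilon\delta}\Big\rceil,\quad h=8\ell^2,\quad \eta=\ell^{-9},\quad \theta_k=8(3/4)^{k/(2h)},\quad\lambda_k=2^{-k}.$$

Let $J$ be the first index with $\theta_J\le\varepsilon/(60\sqrt S)$. Then $J\le\ell^3$.

The learned parameters are subspaces $L_0\subseteq\dots\subseteq L_J$ and, for each $k<J$, an ordered list of *filters*. A filter $f$ of stage $k$ has a unit vector $q_f\perp L_k$ and a threshold $\tau_f$. Each list is divided into consecutive blocks called *passes*.

Two unit vectors, or two filters of one stage, are *adjacent* if $|\langle q,q'\rangle|\ge1/h$. Every filter is adjacent to itself.

Let $N_k=N-\dim L_k$. Starting from $A=\emptyset$, stage $k$ proceeds as follows.

1. **Fit.** Compute $\beta^{(k)}=w+\sum_{f\in A}c_fq_f$, where $w\in L_k$ and $c$ minimize $|y-X\beta^{(k)}|^2/N_k+\lambda_k|c|^2$. If $k=J$, stop.
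2. **Test.** For each filter of stage $k$, compute $g_f=|(Xq_f)^\top(y-X\beta^{(k)})|/(N_k\theta_k)$.
3. **Select.** Scan the list in order. Select $f$ if $g_f>\tau_f-6\eta$ and $f$ is not adjacent to a filter already selected in this stage. Add the selected filters to $A$.

A filter is *live* if it exceeds its test level and is not adjacent to a filter selected in an earlier pass of its stage. Step 3 is written sequentially, but we will show that each pass can be resolved in $h$ parallel iterations.

### 4.2 Transformers Can Execute Shallow Circuits

In this paper, each gate of a *circuit* computes either the ReLU of an affine function of earlier values or the product of two such affine functions.

**Theorem 1 (Circuit execution).** A circuit of depth $D$ and size $s$ on inputs $(X^\top X,X^\top y,x_{N+1})$ can be evaluated exactly in the last token of a Transformer with $D+O(1)$ layers. The width and the number of heads are $O(s+d^2)$.

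The proof is in Appendix B.

## 5 Performance of Transformers under Every Covariance

Throughout this section, Assumption 1 holds and

$$N\ \ge\ C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{S^2\ell^{72}}{\delta}.\tag{1}$$

### 5.1 Sparse Vector Estimation

**Theorem 2 (Convergence of LIP).** For every $\Sigma$ there are parameters with at most $(d\ell)^C$ filters and $480\ell^3$ passes per stage such that the following holds with probability at least $1-3\delta/4$. Simultaneously for all $\beta$ supported on $T$ with $\|\beta\|\le1$:

1. $\|\beta^{(k)}-\beta\|\le15\sqrt S\,\theta_k+\varepsilon/2$ for all $k\le J$.
2. In every pass, each connected component of the adjacency graph on the live filters contains at most $h$ selected filters.

Both conclusions persist if each $g_f$ is perturbed by at most $\eta/2$.

*Main challenge and key ideas of the proof.* Outside a small subspace, randomly chosen features are nearly orthogonal. This permits one step of progress. Afterwards the fitted features depend on $T$, so the same argument cannot simply be repeated.

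We therefore list in advance every state that a single support coordinate can reach, and we design the next stage for this list. Thresholds are placed where a large test value is almost always caused by one coordinate alone. This keeps the coordinates decoupled and the list short.

Parallel execution raises a second difficulty. One coordinate may excite polynomially many filters, and their false alarms then overwhelm a union bound. Inhibition limits each coordinate to $h$ selections per stage. A sweep over tail exponents then shows that $O(\ell^3)$ passes serve almost all states. The proof is in Appendix C.

### 5.2 Label Prediction

**Theorem 3 (Main result).** For every $\Sigma$ and every signal distribution as in Section 3.2, there is a Transformer with $K\le C\ell^8$ layers, and with width and number of heads at most $(d\ell)^C$, that has the following property. Its last token contains a vector $\hat\beta$, depending only on $(X,y)$, with

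$$\Pr\big[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\le\varepsilon^2\big]\ge1-\delta.$$

A linear read-out returns exactly $\hat y_{N+1}=x_{N+1}^\top\hat\beta$.

The proof is in Appendix D.

**Remark 1 (Parameter recovery).** If $\Sigma\succ0$, then $|\hat\beta-\beta|\le\varepsilon/\sqrt{\lambda_{\min}(\Sigma)}$. Without noise, Euclidean recovery therefore requires depth and prompt length only polylogarithmic in $1/\lambda_{\min}(\Sigma)$.

**Remark 2 (Cost of pre-training).** The construction uses greedy searches over polynomially many objects and eigendecompositions. Treating eigendecomposition as a polynomial-time real operation, its cost for rational $\Sigma$ is polynomial in $d$, $\ell$ and the bit length of $\Sigma$.

**Remark 3 (Learning the covariance).** It suffices to use $\hat\Sigma$ with $(1-\eta/(400\sqrt S))\Sigma\preceq\hat\Sigma\preceq\Sigma$, which $\tilde O(dS)$ unlabeled pre-training rows provide. The distribution of $X$ enters only through Lemma 6. Squared distances to subspaces change by the same relative factor, and that lemma has room for this change.

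## 6 Conclusion

For sparse signals with random support, a Transformer fitted to the task distribution needs only polylogarithmic depth, whatever the correlations among the features. This establishes the L2O capability proposed by Liu et al. in a setting where the learned algorithm depends heavily on the distribution.

The result has limits. The weights are constructed, and we do not show that gradient training finds them. The logarithmic exponents are large and unoptimized, so the bounds are asymptotic, and we report no experiments. The prompt length is quadratic in $S$, as in Liu et al., whereas the statistical optimum is nearly linear.

# Supplementary Materials

## A Table of Notations

| Symbol | Value | Role |
|---|---|---|
| $t$ | $\ell^6\ge hJ+1$ | bound on the number of vectors per coordinate |
| $s_0$ | $\ell^{-11}$ | boundary between small and large scores |
| $W$ | $4S\ell^{10}$ | bound on the total weight of all states |
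| $\zeta$ | $\delta/(W\ell^{10})$ | interference level |
| $\gamma$ | $\zeta\ell^{-29}$ | spreading level |
| $P_k$ | | orthogonal projector onto $L_k^\perp$ |

Taking $C_0$ large makes $\ell$ exceed any required constant and makes $\ln(dW/(\varepsilon\zeta))$ a small fraction of $\ell$. We use this without comment.

We replace $p_i$ by $p_i+1/d$. From now on $p_i\ge1/d$ and $\sum_ip_i\le2S$.

## B Deferred Proofs in Section 4

**Proof of Theorem 1.** In the first layer, use the flag as query, key and value. Even tokens receive $0$, and token $2n+1$ receives $(n+1)/(2n+1)$. The value at the last token occurs nowhere else, so the MLP can convert it to the indicator $e_i$ of the last position.

Since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, two heads realize any signed score. In the second layer, use the scores $e_i(x_j)_a$, $a\in[d]$, and $e_iy_j$, with value $(2N+1)x_j$. Here $x_j,y_j$ denote the entries of token $j$. The last token receives $2X^\top X+x_{N+1}x_{N+1}^\top$ and $X^\top y$.

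For linear functions $\phi,\psi$ of a token, the score $\phi(\mathbf h_i)\psi(\mathbf h_j)$ with value $(2N+1)e_j$ writes the last token's own product $\phi\psi$ into a fresh coordinate. At that token, $e_i$ supplies the constant $1$. We can therefore remove $x_{N+1}x_{N+1}^\top$, and then evaluate each circuit level in one layer, using attention for products and the MLP for ReLU gates. ∎

## C Proof of Theorem 2

### C.1 Two Facts about Random Supports

The first lemma uses a regularized form of the scaling of Forster (2002).

**Lemma 1.** There is a subspace $L_{-1}$ of dimension at most $512S^2/\delta$ such that the following holds with probability at least $1-\delta/8$. Every $\beta\in\mathrm{span}(a_i:i\in T)$ with $\|\beta\|\le1$ can be written as $\sum_{i\in T}\beta_ia_i$ with $|\beta_i|\,\|P_{-1}a_i\|\le4$.

*Proof.* There are finitely many supports. Hence there is $b_\Sigma\ge1$ such that every such $\beta$ has a representation on $T$ with $\sum|\beta_i|\le b_\Sigma$.

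For positive weights $w_i$, put
$$\Gamma=I+\sum_iw_i\,a_i\otimes a_i,\qquad \mu_i=w_i\langle a_i,\Gamma^{-1}a_i\rangle\le1.$$
Let $Q=128S/\delta$, and start with $w_i=p_i/(1+\|a_i\|^2)$. While some $i$ has $\mu_i<Qp_i/2$ and $w_i<b_\Sigma^2$, double $w_i$. This at most doubles $\mu_i$ and does not increase any other $\mu_j$. The process terminates, and $\mu_i\le Qp_i$ throughout.

Call $i$ regular if $\mu_i\ge Qp_i/2$ at the end. For regular $i$, let $o_i$ be the unit vector along $\Gamma^{-1/2}a_i$. Then
$$\sum_{i\text{ regular}}p_i\,o_i\otimes o_i\preceq\tfrac2Q(I-\Gamma^{-1})\preceq\tfrac2QI.$$
The sum of $\langle o_i,o_j\rangle^2$ over distinct regular $i,j\in T$ therefore has expectation at most $4S/Q=\delta/32$. With probability at least $1-\delta/8$ it is at most $1/4$. In that case the Gram matrix of these $o_i$ is at least $I/2$.

Put $c_i=|\beta_i|\,\|\Gamma^{-1/2}a_i\|$. Irregular indices have $\|\Gamma^{-1/2}a_i\|\le1/b_\Sigma$, so their $c_i$ sum to at most $1$. As $\|\Gamma^{-1/2}\beta\|\le1$, the regular indices satisfy $\sum c_i^2\le8$.

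Let $L_{-1}$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $2$. Then $|\beta_i|\,\|P_{-1}a_i\|\le\sqrt2c_i\le4$. Also $\dim L_{-1}\le2\,\mathrm{tr}(I-\Gamma^{-1})=2\sum_i\mu_i\le4QS$. ∎

The second lemma is a version of the single-big-jump principle from the theory of heavy tails.

**Lemma 2.** Let $s_i\ge0$ satisfy $\sum_ip_is_i^2\le\zeta s_0^2/3$, where $s_0$ is the constant of Appendix A and $i$ ranges over $[d]$. Put $Z=\sum_{i\in T}s_i$.

(a) For each $j$, $\Pr(j\in T,\ Z-s_j>\eta/2)\le\zeta p_j$.

(b) Suppose also that all $s_i\le2$, that $0\le\Lambda\le\ell$, and that $\sum_{i:s_i\ge s}p_i\le\zeta e^{-\Lambda s}$ for $s\in[s_0,2]$. Then for every $z$,
$$\Pr\Big(Z\ge z,\ Z-\max_{i\in T}s_i\ge\eta\Big)\le210\,\ell^2\zeta^2e^{-\Lambda z}.$$

*Proof.* Expanding the product and using Assumption 1 gives, for $c_i\ge0$,
$$\mathbb E\Big[1_{I\subseteq T}\prod_{i\in T\setminus I}(1+c_i)\Big]\le\Big(\prod_{i\in I}p_i\Big)e^{\sum_ip_ic_i}.\tag{2}$$
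Call $i$ large if $s_i\ge s_0$, and small otherwise. Let $Z_0$ be the contribution of small indices to $Z$. Cauchy–Schwarz gives $\sum p_is_i\le s_0$. Hence $\sum_{\rm small}p_i(e^{s_i/s_0}-1)\le2$. Also $e^{-\eta/(2s_0)}=e^{-\ell^2/2}\le\zeta^2$.

(a) The large indices have total $p$-weight at most $\zeta/3$. A union bound over them, and (2) with Markov's inequality for the small indices, give the bound $p_j(\zeta/3+e^2\zeta^2)\le\zeta p_j$.

(b) Integration by parts gives $G:=\sum_{\rm large}p_ie^{\Lambda s_i}\le\zeta(1+2\Lambda)\le3\ell\zeta\le1$. On the event in question, either $T$ contains two large indices or $Z_0\ge\eta$. By (2),
$$\mathbb E[e^{\Lambda Z};\text{ two large indices}]\le G^2e^3.$$
Since $\Lambda+1/(2s_0)\le1/s_0$, we also have
$$\mathbb E[e^{\Lambda Z};\ Z_0\ge\eta]\le e^{-\eta/(2s_0)}\,\mathbb E\,e^{\Lambda Z+Z_0/(2s_0)}\le\zeta^2e^3.$$
Add these bounds and multiply by $e^{-\Lambda z}$. ∎

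### C.2 Construction of the Parameters

Everything in this subsection is deterministic and does not involve $T$, $X$ or $\xi$.

**States.** A *state* is a triple $u=(i,b,A_u)$ consisting of an index, a magnitude and a set of filters. Its weight is $\nu(u)=p_i$. Its vector is $v_u=bP_{-1}a_i/\|P_{-1}a_i\|$, taken to be $0$ if $P_{-1}a_i=0$.

The initial population consists of all $(i,4(1+\eta)^{-j},\emptyset)$ with $0\le j<\ell^{10}$. Its total weight is at most $W/2$.

Given the current subspace $L$, with projector $P$ onto $L^\perp$, and the current $\lambda,\theta$, define
$$G_u=\lambda^{-1}\sum_{f\in A_u}Pq_f\otimes Pq_f,\qquad \Pi_u=I-(I+G_u)^{-1},\qquad r_u=(I+G_u)^{-1}Pv_u,$$
$$E_u=\min_c\Big\{\Big\|P\Big(v_u-\sum_{f\in A_u}c_fq_f\Big)\Big\|^2+\lambda|c|^2\Big\}=\langle Pv_u,r_u\rangle,\qquad M_u=\Pi_u+\frac{r_u\otimes r_u}{\theta^2}.$$
The vector $r_u$ is the residual at the minimizer, so $\|r_u\|^2\le E_u$. Enlarging $L$ or $A_u$, or decreasing $\lambda$, cannot increase $E_u$.

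Stage $k$ starts with $L=L_{k-1}$, $\lambda=\lambda_k$ and $\theta=\theta_k$. Put $\varphi(u)=\nu(u)(E_u/\theta^2)^h$, evaluated at that moment, and $\Phi=4W4^{-h}$. We maintain
$$|A_u|\le kh,\qquad\sum_u\nu(u)\le W/2+17kW\ell^{-4}\le W,\qquad\sum_u\varphi(u)\le\Phi.\tag{3}$$
This holds for $k=0$ because $E_u\le16=\theta_0^2/4$. Since $\Phi<1/d\le\nu(u)$, condition (3) implies $E_u\le\theta^2$ for every state.

For the rest of the stage, fix the weights
$$\omega(u)=\nu(u)+W\varphi(u)/\Phi,\qquad\text{so that}\quad \sum_u\omega(u)\le2W.$$

**Step 1: the subspace.** While $\sum_u\omega(u)M_u$ has an eigenvalue above $\gamma$, add a corresponding unit eigenvector $w$ to $L$ and recompute. Call the result $L_k$. Then
$$\sum_u\omega(u)M_u\preceq\gamma I.\tag{4}$$

To count the additions, let $Y_u=I+G_u+\theta^{-2}Pv_u\otimes Pv_u$. By the Sherman–Morrison formula,
$$I-Y_u^{-1}=\Pi_u+\frac{r_u\otimes r_u}{\theta^2+E_u}\succeq M_u/2.$$
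Adding $w$ compresses $Y_u$ to $w^\perp$. This multiplies its determinant by $\langle w,Y_u^{-1}w\rangle\le e^{-\langle w,M_uw\rangle/2}$. Each addition thus lowers the nonnegative potential $\sum_u\omega(u)\ln\det Y_u$ by at least $\gamma/2$.

The operator $Y_u-I$ is a sum of at most $t$ rank-one terms of norm at most $2^J$. So the potential starts at no more than $2W\ell^9$, and there are at most $4W\ell^9/\gamma$ additions. Summing over stages gives
$$\dim L_J\le S^2\ell^{72}/\delta.\tag{5}$$

Stage $J$ ends here. Earlier stages continue with $L=L_k$.

**Step 2: the filters.** For a unit vector $q$, define the *score*
$$s_q(u)=|\langle q,r_u\rangle|/\theta+\eta\|\Pi_u^{1/2}q\|\in[0,2].$$
By (4),
$$\sum_u\omega(u)s_q(u)^2\le2\gamma\le\zeta s_0^2/3.\tag{6}$$

We use the following terms.

- The *candidates* are the vectors $q_u=r_u/\|r_u\|$ for states with $\|r_u\|\ge\theta/4$.
- Each filter will be given a mass $m_f$. A candidate is *admissible* while the adjacent filters created so far in this stage have total mass at most $\zeta$.
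- A *history* is a pair $(u,B)$, where $B$ is a set of filters of this stage. It has the weight $\omega(u)$ and the scores of $u$. Initially the histories are the pairs $(u,\emptyset)$.
- A history is *open* to $q$ if no member of $B$ is adjacent to $q$.
- $O_q(s)$ is the set of states $u$ with $s_q(u)\ge s$ that have a history open to $q$. We put $F_q(s)=\omega(O_q(s))$.

Histories will only be extended or copied. Hence $O_q(s)$ and the set of admissible candidates can only shrink.

For each *level* $\Lambda=0,\frac1{20},\dots,\ell-\frac1{20}$, perform $3h$ passes. This gives $480\ell^3$ passes in all. Within a pass, $O_q$ and $F_q$ refer to their values at its start.

Call $(q,\alpha)$ *heavy* if $q$ is admissible, $\alpha\in[s_0,2]$, and
$$F_q(\alpha)>\zeta e^{-(\Lambda+1/20)\alpha}.$$
A state in $O_q(\alpha)$ is *waiting* if it has a current history that is open to $q$ and contains no filter of this pass.

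While there is a heavy pair whose waiting states have weight at least $F_q(\alpha)/2$, create a filter $f$ as follows. (It suffices to search over values $\alpha$ that are scores.)

1. Set $q_f=q$, $z_f=\alpha-\frac1{5\ell}$ and $m_f=\zeta e^{-\Lambda z_f}$.
2. Let $V(s)$ be the total weight of current histories that are open to $q$ and have score at least $s$. Choose $\tau_f\in[\alpha-\frac1{10\ell},\alpha]$ with $V(\tau_f-10\eta)\le(1+\ell^{-6})V(\tau_f)$.
3. Append $f$ to every open history with score at least $\tau_f$.
4. Duplicate every open history with score in $[\tau_f-10\eta,\tau_f)$, and append $f$ to one copy.

The pass ends when no such pair remains. After the last pass, each history $(u,B)$ with $u=(i,b,A_u)$ becomes a state $(i,b,A_u\cup B)$ of the next population.

**Lemma 3.** Step 2 is well defined and creates at most $3hdW$ filters. Moreover:

(a) Every history $(u,B)$ has $|B|\le h$, and $|\langle q_f,r_u\rangle|\ge\theta/(2\ell)$ for $f\in B$.

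(b) Duplication adds total weight at most $17W\ell^{-4}$.

(c) $\sum_fm_f\le W\ell^4$.

(d) From the start of level $\Lambda$, every admissible $q$ satisfies $F_q(s)\le\zeta e^{-\Lambda s}$ on $[s_0,2]$. At the end this holds with $\Lambda=\ell$.

(e) Among the states with $\|r_u\|\ge\theta/4$, those with an empty final history have $\omega$-weight at most $W/16$.

*Proof.* (a) By (6), $F_q(s_0)\le\zeta/3$. Every heavy pair therefore has $\alpha>1/\ell$. A history that receives $f$ has score at least $\tau_f-10\eta\ge z_f\ge4/(5\ell)$, which gives the correlation bound.

The $n$ filters of a history are pairwise nonadjacent. Summing them with suitable signs and pairing with $r_u/\theta$ gives $n^2/(4\ell^2)\le n+n^2/h$. Thus $n\le h$.

(b) Let $H$ be the current total weight of histories. Each filter $f$ belongs to current histories of total weight at least the value $V(\tau_f)$ at its creation. By (a), these values sum to at most $hH$. The added weight is therefore at most $\ell^{-6}hH$. As the initial weight is at most $2W$, this proves (b) and shows $H\le3W$.

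The next threshold always exists. Otherwise $V$ would grow by a factor $1+\ell^{-6}$ over each of $\lfloor\ell^8/100\rfloor$ consecutive intervals of length $10\eta$. That is impossible, because $V(\alpha)\ge1/d$ and $V\le3W$.

There are at most $3dW$ histories, and every filter belongs to one. This bounds the number of filters and proves termination.

(c) When $f$ is created, each waiting state has a history that receives its first filter of this pass. Within a pass, the histories counted in this way have disjoint sets of descendants. Their total weight is at most $3W$, so the values $F_q(\alpha)$ sum to at most $6W$ over the pass.

Heaviness gives $m_f\le e^{1/5+1/10}F_q(\alpha)\le1.5F_q(\alpha)$. Hence $\sum_fm_f\le9W\cdot480\ell^3\le W\ell^4$.

(d) For $\Lambda=0$, use (6). Assume the claim for $\Lambda$, and suppose that $(q,\alpha)$ is still heavy after the $3h$ passes of that level. Let $O$ be the set $O_q(\alpha)$ at that time. Then $\omega(O)>0.9\,\zeta e^{-\Lambda\alpha}$.

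The pair was heavy in each of these passes. At the end of each, its waiting states therefore had weight below $\frac12\zeta e^{-\Lambda\alpha}<\frac59\omega(O)$. By averaging, some $u\in O$ was not waiting at the end of more than $\frac49\cdot3h>h$ passes.

Take a current history of $u$ that is open to $q$. All its ancestors were open to $q$, so it contains a filter from each of those passes. This contradicts (a). The claim follows for $\Lambda+1/20$.

(e) If $q_u$ is admissible at the end, then $F_{q_u}(1/4)\le\zeta e^{-\ell/4}<1/d$, so $O_{q_u}(1/4)$ is empty. Since $s_{q_u}(u)\ge1/4$, no history of $u$ is open to $q_u$. In particular, none is empty.

If $q_u$ is adjacent to $f$, then $\langle q_f,r_u\rangle^2\ge\theta^2/(16h^2)$. By Markov's inequality, (4) and (c), the states with inadmissible $q_u$ have weight at most
$$\frac{16h^2}{\zeta}\sum_fm_f\sum_u\omega(u)\frac{\langle q_f,r_u\rangle^2}{\theta^2}\le\frac{16h^2\,W\ell^4\gamma}{\zeta}\le\frac W{16}.\qquad∎$$

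**Lemma 4.** Condition (3) holds at stage $k+1$.

*Proof.* The first two inequalities follow from Lemma 3(a,b). For the third, first evaluate the new potential at the old scale $\theta=\theta_k$. No child contributes more than $\varphi$ of its parent.

Designate one child of each state. All other children have $\omega$-weight at most $W/16$, so they contribute at most $\Phi/16$. The designated children of the exceptional states in Lemma 3(e) also contribute at most $\Phi/16$. Designated children of states with $E_u<\theta^2/4$ after Step 1 contribute at most $W4^{-h}=\Phi/4$.

Every remaining state falls into one of two cases.

- If $\|r_u\|\ge\theta/4$, its child has a new filter $f$. Optimizing that coefficient alone lowers $E_u$ by $\langle q_f,r_u\rangle^2/(1+\lambda)\ge\theta^2/h$.
- If $\|r_u\|<\theta/4$, the penalty term in $E_u$ is at least $3\theta^2/16$. Halving $\lambda$ lowers $E_u$ by at least $3\theta^2/32\ge\theta^2/h$.

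Since $E_u\le\theta^2$, these children contribute at most $(1-1/h)^h\Phi\le\Phi/e$.

The total is at most $(1/8+1/4+1/e)\Phi<3\Phi/4$. Passing to $\theta_{k+1}$ multiplies it by $4/3$. ∎

### C.3 The Good Events

For states of one stage, after Step 1, put $\chi(u,u')=\sqrt{\mathrm{tr}(M_uM_{u'})}$.

For a filter $f$, let $s_{f,i}$ be the largest score $s_{q_f}(u)$ among states of index $i$ that have a history open to $q_f$ at the start of the pass of $f$. Set $s_{f,i}=0$ if there are none. Say that $i$ *touches* $f$ if $s_{f,i}\ge z_f$.

**Lemma 5.** With probability at least $1-\delta/4$ over $T$, the following hold in every stage.

- **(T1)** For any choice of states $u_i$ of index $i$, for $i\in T$, we have $\sum_{j\in T\setminus\{i\}}\chi(u_i,u_j)\le\eta/2$ for every $i\in T$.
- **(T2)** If $\sum_{i\in T}s_{f,i}\ge z_f$, then the terms other than the largest sum to less than $\eta$.
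- **(T3)** No two distinct indices of $T$ touch equal or adjacent filters.

*Proof.* Fix a state $u$. Since $\mathrm{tr}\,M_u\le t$, (4) gives $\sum_{u'}\omega(u')\chi(u,u')^2\le\gamma t\le\zeta s_0^2/3$. Apply Lemma 2(a), with $s_i$ the largest $\chi(u,u')$ over states $u'$ of index $i$. Summing over $u$ shows that (T1) fails with probability at most $\zeta W$.

By (6) and Lemma 3(d), Lemma 2(b) applies to $(s_{f,i})_i$. So (T2) fails for $f$ with probability at most $210\ell^2\zeta m_f$.

By Lemma 3(d), the indices touching $f$ have total $p$-weight at most $m_f\le\zeta$. The earlier filters adjacent to $f$ have total mass at most $\zeta$, by admissibility. So (T3) fails with probability at most $2\zeta\sum_fm_f$.

By Lemma 3(c), the total over all stages is at most $213(J+1)\ell^6\zeta W\le\delta/4$. ∎

Let $R_k$ be the orthogonal projector of $\mathbb R^N$ onto $(XL_k)^\perp$. Define
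$$[v,w]_k=(Xv)^\top R_kXw/N_k,\qquad n_k(v)=(Xv)^\top R_k\xi/N_k.$$

**Lemma 6.** With probability at least $1-\delta/4$, the following hold for every $k\le J$ and every span $U$ of at most $St+1$ vectors among the $a_i$ and $q_f$. For $v,w\in U$ and $v'\in L_k+U$,
$$\big|[v,w]_k-\langle P_kv,P_kw\rangle\big|\le\frac{\eta\|P_kv\|\|P_kw\|}{100\sqrt S},\qquad|n_k(v)|\le\frac{\eta\theta_J\|P_kv\|}{100},\tag{7}$$
$$\tfrac12\|v'\|\le|Xv'|/\sqrt N\le2\|v'\|,\qquad|(I-R_k)\xi|\le\varepsilon\sqrt N/4.\tag{8}$$

*Proof.* For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+a$ of $\sqrt n$, except with probability $2e^{-a^2/2}$ (Davidson and Szarek, 2001). There are at most $e^{2St\ell}$ pairs $(k,U)$. We take $a^2=6St\ell$ and use a union bound.

Conditionally on the restriction of $X$ to $L_k$, the map $R_kX$ on $P_kU$ is standard Gaussian with $N_k\ge N/2$ rows. The relative error in the first inequality of (7) is therefore $O(\sqrt{St\ell/N})$.

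Conditionally on $X$, the projection of $\xi$ onto $R_kXU$ has norm $O(\sigma\sqrt{St\ell})$. Hence $|n_k(v)|=O(\sigma\sqrt{St\ell/N})\|P_kv\|$. Both estimates suffice for (7), by (1) and $\theta_J\ge\varepsilon/(120\sqrt S)$.

The same estimates, applied to $X$ on $L_k+U$ and to the projection of $\xi$ onto $XL_k$, give (8) by (1) and (5). ∎

### C.4 Tracking the Algorithm

Assume the events of Lemmas 1, 5 and 6. They do not depend on the coefficients of $\beta$. Fix any admissible $\beta$.

Round each magnitude from Lemma 1 up to the grid of initial states. The smallest grid point is below $\eta\theta_J/(8S)$. We obtain initial states $u_i$, for $i\in T$, such that
$$P_{-1}\beta=\sum_{i\in T}\rho_iv_{u_i}+e_0,\qquad1-\eta\le|\rho_i|\le1,\qquad\|e_0\|\le\eta\theta_J/4.\tag{9}$$
The vector $e_0$ accounts for magnitudes below the grid.

We prove the following invariant by induction on the stage.

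> At the start of stage $k$, the set $A$ is the disjoint union of the sets $A_{u_i}$, where each $u_i$ is a state of the current population descended from the initial state chosen for $i$.

Write $P=P_k$, $\theta=\theta_k$ and $\lambda=\lambda_k$. Abbreviate $G_{u_i}$ to $G_i$, and similarly for the other quantities.

**The population fit.** The ridge residual of $\sum_i\rho_iv_i$ on $A$ is
$$r=\Big(I+\sum_iG_i\Big)^{-1}\sum_i\rho_iPv_i.$$
Put $b_i=\rho_iPv_i-G_ir$. Then $r=\sum_ib_i$ and $(I+G_i)b_i=\rho_iPv_i-G_i\sum_{j\ne i}b_j$. This gives the backfitting equations (Buja et al., 1989)
$$b_i=\rho_ir_i-\theta\,\Pi_i^{1/2}w_i,\qquad w_i=\theta^{-1}\Pi_i^{1/2}\sum_{j\ne i}b_j.$$

Define $D_i:\mathbb R\oplus\mathcal H\to\mathcal H$ by $D_i(a,w)=ar_i/\theta+\Pi_i^{1/2}w$. Then $b_i=\theta D_i(\rho_i,-w_i)$ and $D_iD_i^*=M_i$. Hence $\|D_i^*D_j\|\le\chi(u_i,u_j)$.

By (T1), $\max_i\|w_i\|\le\frac\eta2(1+\max_i\|w_i\|)$, so $\|w_i\|\le\eta$. Consequently, for every unit vector $q$,
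$$s_q(u_i)-3\eta\le|\langle q,b_i\rangle|/\theta\le s_q(u_i).\tag{10}$$
Also $\|b_i\|\le(1+\eta)\theta$ and $|\langle b_i,b_j\rangle|\le2\theta^2\chi(u_i,u_j)$ for $i\ne j$. Thus $\|r\|^2\le2S\theta^2$.

Let $r^*$ be the population ridge residual of $\beta$ itself. The residual map is a contraction, so (9) gives $\|r^*-r\|\le\eta\theta/4$ and $\|r^*\|\le2\sqrt S\theta$.

**The empirical fit.** Let $c^*$ and $\hat c$ be the population and empirical ridge coefficients. Put $\Delta=\sum_{f\in A}(\hat c_f-c_f^*)q_f$. Subtracting the two normal equations gives
$$[\Delta,\Delta]_k+\lambda|\hat c-c^*|^2=[\Delta,r^*]_k-\langle P\Delta,r^*\rangle+n_k(\Delta).$$
Modulo $L_k$, all these vectors lie in the span of the $a_i$, $i\in T$, and the $q_f$, $f\in A$. There are at most $St$ such vectors. So (7) gives $\|P\Delta\|\le0.06\,\eta\theta$.

Since $P(\beta-\beta^{(k)})=r^*-P\Delta$, we obtain
$$\Big\|P(\beta-\beta^{(k)})-\sum_ib_i\Big\|\le0.31\,\eta\theta,\qquad\|P(\beta-\beta^{(k)})\|\le3\sqrt S\theta.\tag{11}$$

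The empirical residual is orthogonal to $XL_k$. Hence $\theta g_f=\big|[q_f,\beta-\beta^{(k)}]_k+n_k(q_f)\big|$. By (7) and (11), even after the permitted perturbation,
$$\Big|\,g_f-\theta^{-1}\Big|\sum_i\langle q_f,b_i\rangle\Big|\,\Big|\le\eta.\tag{12}$$

Write $\beta-\beta^{(k)}=e_\parallel+e_\perp$ with $e_\parallel\in L_k$ and $e_\perp\perp L_k$. The same orthogonality gives $Xe_\parallel=-(I-R_k)(Xe_\perp+\xi)$. By (8), $\|e_\parallel\|\le4\|e_\perp\|+\varepsilon/2$. With (11), this proves part 1 of the theorem at stage $k$.

**The selection.** We follow the scan alongside Step 2 of the construction. We claim that the filters selected so far are the disjoint union of sets $B_i$, where $(u_i,B_i)$ is a current history. Note that $i$ touches every member of $B_i$. Consider the next filter $f$.

*Case 1: $f$ is adjacent to a selected filter.* Then $f$ is not selected. The construction retains $(u_i,B_i)$ unless it is open to $q_f$ with score at least $\tau_f$. If it were, then $i$ would touch $f$, while the adjacent selected filter would belong to $B_j$ for some $j\ne i$. This contradicts (T3).

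*Case 2: $f$ is adjacent to no selected filter.* Then every $(u_i,B_i)$ is open to $q_f$, so $s_{q_f}(u_i)\le s_{f,i}$.

Suppose some $u_i$ has score at least $\tau_f$. By (T2), the other scores sum to less than $\eta$. Then (10) and (12) give $g_f\ge\tau_f-5\eta$, so $f$ is selected. Therefore, if $f$ is not selected, all scores are below $\tau_f$ and all the histories $(u_i,B_i)$ are retained.

If $f$ is selected, (10) and (12) show that the scores sum to more than $\tau_f-7\eta\ge z_f$. By (T2), one state $u_i$ has score above $\tau_f-8\eta$, and the others have scores below $\eta$. The construction then contains $(u_i,B_i\cup\{f\})$ and retains the other histories.

This proves the claim, and with it the invariant for the next stage.

Finally, let $f$ be live. At the start of its pass, every $(u_i,B_i)$ is open to $q_f$. By (10), (12) and (T2), some $i\in T$ touches $f$. By (T3), this index is unique and is constant on each connected component of live filters. All selected filters of a component therefore lie in one $B_i$. Lemma 3(a) gives part 2 of the theorem. ∎

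## D Proof of Theorem 3

We build a circuit for LIP and apply Theorem 1. We work on the events of Appendix C and represent $A$ by a $0/1$ mask.

**Fit and test.** Let the columns of $Z$ be an orthonormal basis of $L_k$, followed by all filter vectors multiplied by their masks. The fit solves $\Gamma c=b$, where
$$\Gamma=Z^\top X^\top XZ/N_k+\lambda_k\,\mathrm{diag}(0,I),\qquad b=Z^\top X^\top y/N_k.$$
At most $St$ filters are active. By (7) and (8), the eigenvalues of $\Gamma$ lie in $[\lambda_k/(CSt),\,CSt]$, and $|b|\le C\sqrt{St}$.

With $a=1/(CSt)$, we have the identity
$$a\prod_{j=0}^{D-1}\big(I+(I-a\Gamma)^{2^j}\big)=\Gamma^{-1}\big(I-(I-a\Gamma)^{2^D}\big).$$
Take $D=C(J+\ell)$. Repeated squaring then computes $\beta^{(k)}$ within $\varepsilon/8$ and every $g_f$ within $\eta/4$, in depth $O(\ell^3)$.

**Comparisons.** Add to each test level an independent offset, uniform in $[0,\eta/4]$. Theorem 2 permits this together with the numerical error.

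Replace $1[z>0]$ by $\mathrm{ReLU}(Bz)-\mathrm{ReLU}(Bz-1)$, which is exact unless $0<z<1/B$. The computed value $g_f$ depends only on the instance and on offsets of earlier stages. So each comparison is inexact with probability at most $4/(B\eta)$.

If there are $n$ filters in total, choose $B=16n/(\eta\delta)$. All comparisons are then exact except with probability $\delta/4$. By averaging over the task distribution, some fixed choice of offsets achieves this bound.

**Selection.** Process the passes in order. In a pass, start with all live filters undecided, and repeat the standard parallel greedy step (Blelloch et al., 2012): select every undecided filter that has no earlier undecided neighbor, and then remove the selected filters and their neighbors.

This makes exactly the selections of the sequential scan. Each iteration selects at least one filter in every component that still has an undecided filter. By part 2 of Theorem 2, $h$ iterations finish the pass.

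The adjacency graph is fixed in the weights. Each iteration therefore has constant depth, using gates of the form $\mathrm{ReLU}(z-\sum_jz_j)$ on $0/1$ values.

**Total.** Selection takes depth $O(\ell^3h)=O(\ell^5)$ per stage, and there are $J+1=O(\ell^3)$ stages. The circuit has depth $O(\ell^8)$ and size $(d\ell)^C$. With probability at least $1-\delta$, its output satisfies
$$\|\hat\beta-\beta\|\le15\sqrt S\,\theta_J+\varepsilon/2+\varepsilon/8\le\varepsilon.$$
One further level forms the products $(x_{N+1})_i\hat\beta_i$, and the linear read-out sums them. ∎
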